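\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Softmax at Every Temperature: Provable Optimization with Optimal Dependence of the Width on the Kernel Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Liang, Shi and Song showed that gradient descent fits $n$ samples with $d$-dimensional labels using a two-layer softmax network of width about $\lambda^{-2}n^2d^2\exp(18B)$. Here $\lambda$ is the least eigenvalue of the Neural Tangent Kernel at initialization, and $B$ grows linearly with the initialization scale $\sigma$, which acts as an inverse temperature. We improve their theorem in two directions, for the same network and initialization. First, we remove the exponential factor: at constant failure probability, width $\wt O(\lambda^{-1}n^3d^2)$ suffices for every $\sigma\ge1$, even when a few neurons carry all the softmax mass. Second, for fixed $\sigma$, width $(nd+\sqrt{n/\lambda})^{1+o(1)}$ suffices, and the number of steps drops to $O(\lambda^{-1}n\log(n/\epsilon))$. The two exponents of $1/\lambda$, namely $1$ and $1/2$, are both optimal. Below them there are datasets that no choice of weights can fit.
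\end{abstract}

\section{Introduction}\label{sec:intro}

Softmax is the nonlinearity inside self-attention~\cite{vsp17}, and hence inside today's large language models. It is useful because it can be selective. With small logits it averages over all positions, and with large logits it concentrates on a few. A theory of softmax training should cover both behaviors.

A basic model for such a theory is the two-layer softmax network
\begin{align*}
F(W,x):=m\cdot\frac{\sum_{r=1}^m a_r\exp(w_r^\top x)}{\sum_{r=1}^m\exp(w_r^\top x)}\in\R^d .
\end{align*}
The signs $a_r\in\{-1,+1\}^d$ are fixed. The weights $w_r$ start from a Gaussian of scale $\sigma$ and are trained by Gradient Descent (GD). We call $1/\sigma$ the temperature. Cao, Liang, Shi and Song~\cite{clss24} analyzed this model through its Neural Tangent Kernel (NTK). Their main theorem gives training loss $\epsilon$ with probability $1-\delta$ when the width $m$ and the number of steps $\wh T$ satisfy
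\begin{align*}
m=\Omega(\lambda^{-2}n^2d^2\exp(18B)\log^2(nd/\delta)),\qquad \wh T=\Omega(\lambda^{-2}n^2d^2\exp(16B)\log(nd/\epsilon)),
\end{align*}
where $\lambda$ is the least eigenvalue of the initial NTK and $B=\max\{C\sigma\sqrt{\log(nd/\delta)},1\}$.

\begin{table}[!ht]
\centering
\caption{Width $m$ and number of steps $\wh T$ that give loss $\epsilon$ with probability $0.99$. The notation $\wt O,\wt\Omega$ hides logarithmic factors, and $\kappa$ is the condition number of the initial NTK. The lower bounds apply to every training algorithm.}
\label{tab:compare}
\begin{tabular}{lccc}
\hline
 & \cite{clss24} & Any $\sigma\ge1$ (Thm.~\ref{thm:any}) & Fixed $\sigma$ (Thm.~\ref{thm:fixed})\\
\hline
$m$ & $\wt O(\lambda^{-2}n^2d^2\exp(18B))$ & $\wt O(\lambda^{-1}n^3d^2)$ & $(nd+\sqrt{n/\lambda})^{1+o(1)}$\\
$\wh T$ & $\wt O(\lambda^{-2}n^2d^2\exp(16B))$ & $O(\kappa\log(n/\epsilon))$ & $O(\lambda^{-1}n\log(n/\epsilon))$\\
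Lower bound on $m$ & none & $\wt\Omega(\lambda^{-1})$ & $\wt\Omega(\lambda^{-1/2})$\\
\hline
\end{tabular}
\end{table}

Softmax takes values in the simplex however large the logits are, yet these bounds grow exponentially with $\sigma$. They also come without a lower bound. This leads to the following question:
\begin{center}
\textit{$(*)$ How wide must a softmax network be, and what is the true cost of a low temperature?}
\end{center}

We answer $(*)$ as far as the exponent of $\lambda$ is concerned; see Table~\ref{tab:compare}. Our contributions are the following.
\begin{itemize}
\item {\bf Every temperature.} Width $\wt O(\lambda^{-1}n^3d^2)$ suffices, with no other dependence on $\sigma\ge1$ (Theorem~\ref{thm:any}). The same holds when the Gaussian is centered at arbitrary weights (Theorem~\ref{thm:warm}).
\item {\bf Fixed temperature.} Width $(nd+\sqrt{n/\lambda})^{1+o(1)}$ suffices (Theorem~\ref{thm:fixed}). This lowers the exponents of $n$, $d$ and $1/\lambda$ in both bounds of~\cite{clss24}.
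\item {\bf Matching lower bounds.} Neither exponent of $1/\lambda$ can be lowered, whatever the training algorithm (Theorem~\ref{thm:lower}). So covering all temperatures raises the optimal exponent from $1/2$ to $1$.
\end{itemize}

\section{Related Works}

\subsection{Neural Tangent Kernel}
The NTK was introduced in~\cite{jgh18} and underlies the convergence proof of~\cite{dzps19}. For worst-case data, widths of order $\lambda^{-2}n^{2+o(1)}$ were obtained for ReLU in~\cite{mosw22} and for the exponential activation in~\cite{gms23}. For random high-dimensional data, the NTK has a large least eigenvalue with nearly the minimum number of parameters~\cite{mz22,bam22}. We make no distributional assumption on the data.

General theorems for smooth models~\cite{cob19,os19,os20} require the initial residual, times the Lipschitz constant of the Jacobian, to be below the squared least singular value of the Jacobian. A finite-time condition of this type is tight for general models~\cite{bl23}. In our setting that squared singular value is $m\lambda$, so this route gives a width proportional to $\lambda^{-1}$ at best. Once the softmax concentrates, the Lipschitz constant is itself of order $m$, and the width cancels from the condition.

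\subsection{Softmax and Attention}
The closest work is~\cite{clss24}, whose model, initialization and kernel we adopt. A similar analysis treats prefix learning~\cite{lssy24}. Convergence results for other attention architectures appear in~\cite{wlcc23,ace26,gsb26}. The scale $\sigma=\sqrt{2\log m}$ in our lower bound is the freezing point of Derrida's random energy model~\cite{der81}.

\subsection{Anti-concentration and Leave-One-Out Analysis}
At a Gaussian point, a low-degree polynomial is rarely much smaller than its gradient~\cite{kan13}. Kelley and Meka~\cite{km21} extended this to all derivatives. Our Lemma~\ref{lem:tube} is a counterpart for bounded holomorphic functions. It borrows Kane's device of moving along a Gaussian circle, and combines it with a classical estimate of Cartan type. Leave-one-out sequences for GD were developed for statistical estimation in~\cite{mwcc20}, where a sample is removed. We remove a pair of neurons.

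\paragraph{Roadmap.}
Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:overview} explains the proofs. Section~\ref{sec:warm} treats warm starts, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}

{\bf Notations.} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We put $s_{\min}(J):=\lambda_{\min}(JJ^\top)^{1/2}$. Samples are indexed by $i,j\in[n]$, outputs by $\ell\in[d]$, neurons by $r\in[m]$, and pairs of neurons by $p\in[M]$. Here $m$ is even, $M:=m/2$ and $N:=nd$. Unless stated otherwise, the constants $C,c>0$ are absolute and may change from line to line.

\subsection{Model, Data, and Algorithm}

{\bf Data.} We fix $x_i\in\R^{d_1}$ and $y_i\in\R^d$ with $\|x_i\|\le1$ and $\|y_i\|\le1$. The setting of~\cite{clss24} is $d_1=d$. Our upper bounds do not depend on $d_1$.

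{\bf Model.} For $W=[w_1,\dots,w_m]\in\R^{d_1\times m}$, let
\begin{align*}
S_{i,r}(W):=\frac{\exp(w_r^\top x_i)}{\sum_{r'=1}^m\exp(w_{r'}^\top x_i)},\qquad F_i(W):=m\sum_{r=1}^mS_{i,r}(W)\,a_r .
\end{align*}
We stack predictions and labels into vectors $F(W),Y\in\R^N$, so $\|Y\|^2\le n$. Let $J(W)$ be the Jacobian of $F$. For $e=(e_1,\dots,e_n)\in\R^N$, differentiation gives
\begin{align}\label{eq:jac}
(J(W)^\top e)_r=\sum_{i=1}^n mS_{i,r}(W)\,\langle a_r-F_i(W)/m,\,e_i\rangle\,x_i .
\end{align}

\begin{definition}[Gradient descent]
With $F(\tau):=F(W(\tau))$ and $e_\tau:=F(\tau)-Y$, GD on the loss $\frac12\|F(W)-Y\|^2$ is $W(\tau+1)=W(\tau)-\eta J(W(\tau))^\top e_\tau$.
\end{definition}

\subsection{Neural Tangent Kernel}

\begin{definition}[Kernel]
Let $H(W):=\frac1mJ(W)J(W)^\top$ and $H^*:=H(W(0))$. Let $\lambda:=\lambda_{\min}(H^*)$ and $\kappa:=\|H^*\|/\lambda$. The limiting kernel is
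\begin{align*}
K:=\big[x_i^\top x_j\exp(\sigma^2x_i^\top x_j)\big]_{i,j\in[n]}\otimes I_d .
\end{align*}
\end{definition}

\begin{definition}[Symmetric initialization]\label{def:init}
Independently for each $p\in[M]$, draw $w_{2p}(0)\sim\mathcal N(0,\sigma^2I)$ and an independent uniform $a_{2p}\in\{-1,+1\}^d$. Set $w_{2p-1}(0)=w_{2p}(0)$ and $a_{2p-1}=-a_{2p}$.
\end{definition}

The matrix $H^*$ and the initialization are those of~\cite{clss24}. The two neurons in a pair cancel, so $F(0)=0$.

\section{Main Results}\label{sec:main}

Since $\lambda$ is random, each upper bound states an implication that holds with the given probability. The first has no factor $\exp(B)$.

\begin{theorem}[Main result, every temperature]\label{thm:any}
Let $\sigma>0$, $\delta\in(0,0.1)$ and $L:=\log(mnd/\delta)$. With probability at least $1-\delta$, the following holds. If $\lambda>0$ and
\begin{align}\label{eq:width_any}
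m\ge C\lambda^{-1}n^3d^2\,\delta^{-2}L^7\max\{1,\sigma^{-2}\},
\end{align}
then GD with $\eta=1/(2m\|H^*\|)$ satisfies $\|F(\tau)-Y\|^2\le n(1-\frac1{32\kappa})^\tau$ for all $\tau\ge0$.
\end{theorem}

So $\wh T=\lceil32\kappa\log(n/\epsilon)\rceil$ steps give loss $\epsilon$. We always have $\tr H^*\le mN$, hence $\kappa\le mN/\lambda$ at every temperature. For fixed $\sigma$, far fewer neurons suffice.

\begin{theorem}[Main result, fixed temperature]\label{thm:fixed}
Fix $\sigma>0$, $\gamma\in(0,1)$ and $A\ge2$. There is $m_0=m_0(\sigma,\gamma,A)$ such that for $m\ge m_0$, with probability at least $1-m^{-A}$, the following holds. If $\lambda>0$ and
\begin{align}\label{eq:width_fixed}
m^{1-\gamma}\ge nd+\sqrt{n/\lambda},
\end{align}
then GD with $\eta=1/(m\|K\|)$ satisfies $\|F(\tau)-Y\|^2\le n(1-\frac1{4\kappa})^\tau$ for all $\tau\ge0$, and $\kappa\le2\exp(\sigma^2)n/\lambda$. The same conclusion holds under the weaker condition
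\begin{align}\label{eq:width_labels}
\lambda\ge m^{-A}\quad\text{and}\quad m^{1-\gamma}\ge nd+\sqrt{Y^\top(H^*)^{-1}Y}.
\end{align}
\end{theorem}

\begin{corollary}[Scalar regression]
Let $d=1$, and fix $\sigma$ and the failure probability. Then width $(n+\sqrt{n/\lambda})^{1+o(1)}$ and $\wh T=O(\lambda^{-1}n\log(n/\epsilon))$ steps give loss $\epsilon$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:fixed} with $\gamma$ arbitrarily small.
\end{proof}

The next theorem shows that both exponents of $\lambda$ are sharp.

\begin{theorem}[Lower bounds]\label{thm:lower}
For each large even $m$ there is a dataset with $n=2$ and $d_1=d=1$ such that $\|F(W)-Y\|^2\ge1/2$ for all $W$ and all signs. With probability $1-o(1)$ as $m\to\infty$, this dataset nevertheless satisfies
\begin{itemize}
\item Part 1. $m\ge c_\sigma\lambda^{-1/2}/\log m$ if $\sigma$ is fixed, where $c_\sigma>0$ depends only on $\sigma$.
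\item Part 2. $m\ge c\lambda^{-1}/\log^6m$ if $\sigma=\sqrt{2\log m}$.
\end{itemize}
\end{theorem}

Thus a condition $m\ge C(n,d,\delta)\lambda^{-\alpha}\,\mathrm{polylog}(m)$ cannot guarantee small loss at fixed $\sigma$ if $\alpha<1/2$. It cannot do so uniformly over $\sigma\ge1$ if $\alpha<1$. We do not claim that the other factors in our bounds are optimal; see Appendix~\ref{app:discussion}.

\section{Technical Overview}\label{sec:overview}

The key to Theorem~\ref{thm:any} is a perturbation lemma whose radius shrinks neither with $\lambda$ nor with the size of the logits.

\begin{lemma}[Weight perturbation $\Rightarrow$ eigenvalue stability]\label{lem:perturb}
Let $R:=c\,\delta\min\{1,\sigma\}/(NL^{3.5})$, where $c\le0.01$ is a small absolute constant. With probability at least $1-\delta$, the following holds for all $W$. If
\begin{itemize}
\item $\lambda\ge1/m$, and
\item $\|W-W(0)\|_F\le R$,
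\end{itemize}
then $s_{\min}(J(W))\ge0.28\sqrt{m\lambda}-\|F(W)\|$.
\end{lemma}

The proof is in Appendix~\ref{app:perturb}. Because of its normalization, softmax extends to a holomorphic function that is bounded by an absolute constant on a complex tube around all real weights. We show that such a function, if not extremely small at a Gaussian point, is typically constant up to a factor $2$ in a ball around that point. The radius depends only logarithmically on the value of the function. We apply this to the determinant of the kernel and to the trace of a power of its adjugate, which together control the least eigenvalue. GD travels a distance $O(\sqrt{n/(m\lambda)})$, and Eq.~\eqref{eq:width_any} makes this less than $R$.

For Theorem~\ref{thm:fixed}, the same distance spread evenly over $m$ neurons is $\sqrt{n/\lambda}/m$ per neuron. This explains the width. Two things must be proved. The first is that moving every neuron by a small amount, independent of $\lambda$, changes the kernel by a small \emph{relative} amount (Lemma~\ref{lem:relative}). The second is that the movement is indeed spread evenly, since one neuron that runs away would take over the denominator.

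For the second point we compare GD with $M$ auxiliary runs, each of which omits one pair of neurons. The residual of an auxiliary run is independent of its omitted pair, so it cannot push that pair unusually hard. Lemma~\ref{lem:induction} then maintains three properties by induction:
\begin{itemize}
\item {\bf Weights.} All runs stay near the initialization and near the true run.
\item {\bf Residual.} The auxiliary residuals track the true residual, summed over time.
\item {\bf Gradient.} The largest single-neuron gradient has a small sum over time.
\end{itemize}

For Theorem~\ref{thm:lower}, the derivative of the network along a ray through the origin is bounded by the entropy of the softmax, times $O(m)$. So two nearby inputs on a ray cannot receive opposite labels, whatever the weights.

\subsection{Technical Novelty and Comparison to the Existing Literature}
The proofs in~\cite{mosw22,gms23,clss24} bound $\|H(W)-H^*\|_F$ and require it to be less than $\lambda$. In~\cite{clss24} this confines each neuron to a radius $\lambda/(2nd\exp(10B))$. Neither of our proofs asks the kernel to change by less than $\lambda$. Lemma~\ref{lem:perturb} uses no concentration of the kernel either, which is why it survives when only a few neurons matter. In Theorem~\ref{thm:fixed}, we treat the denominator as an operator that is close to the identity in the norm defined by $K$. The path-length argument of Appendix~\ref{app:any} is the standard one from~\cite{os19}, and concentration of a whitened NTK at initialization appears in~\cite{mz22}.

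\section{Extension on Warm Starts}\label{sec:warm}

Trained softmax layers can have large, structured logits. Our first result applies to such weights after a Gaussian perturbation.

\begin{theorem}[Warm start]\label{thm:warm}
Fix arbitrary $\bar v_p\in\R^{d_1}$ and $a_{2p}\in\{-1,+1\}^d$ for $p\in[M]$. Draw $w_{2p}(0)\sim\mathcal N(\bar v_p,\sigma^2I)$ independently, and define the odd neurons as in Definition~\ref{def:init}. Then Lemma~\ref{lem:perturb} and Theorem~\ref{thm:any} hold with the same constants.
\end{theorem}

Appendices~\ref{app:perturb} and~\ref{app:any} are written in this generality. Theorem~\ref{thm:any} is the case $\bar v_p=0$, after conditioning on the signs.

\section{Conclusion}\label{sec:conclusion}
We determined the exponent of $1/\lambda$ in the width that a two-layer softmax network needs. It is $1/2$ at a fixed temperature and $1$ uniformly over all $\sigma\ge1$. Plain gradient descent attains both exponents, and no factor exponential in the logits is needed.

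\begin{thebibliography}{MOSW22}
\bibitem[ACE26]{ace26} E. Arda, S. Cayci, A. Eryilmaz. Finite-time analysis of gradient descent for shallow Transformers. arXiv:2601.16514.
\bibitem[BAM22]{bam22} S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. arXiv:2205.10217.
\bibitem[BL23]{bl23} E. Boix-Adser\`a, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
\bibitem[CLSS24]{clss24} Y. Cao, Y. Liang, Z. Shi, Z. Song. Exploring the frontiers of softmax: Provable optimization, applications in diffusion model, and beyond. arXiv:2405.03251.
\bibitem[COB19]{cob19} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem[Der81]{der81} B. Derrida. Random-energy model: An exactly solvable model of disordered systems. Phys. Rev. B, 1981.
\bibitem[DZPS19]{dzps19} S. Du, X. Zhai, B. P\'oczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
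\bibitem[GMS23]{gms23} Y. Gao, S. Mahadevan, Z. Song. An over-parameterized exponential regression. arXiv:2303.16504.
\bibitem[GSB26]{gsb26} G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514.
\bibitem[JGH18]{jgh18} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem[Kan13]{kan13} D. Kane. The correct exponent for the Gotsman--Linial conjecture. CCC, 2013.
\bibitem[KM21]{km21} Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134.
\bibitem[LSSY24]{lssy24} Y. Liang, Z. Shi, Z. Song, C. Yang. Towards infinite-long prefix in Transformer. arXiv:2406.14036.
\bibitem[MOSW22]{mosw22} A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization: A worst case analysis. ICML, 2022.
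\bibitem[MWCC20]{mwcc20} C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. Found. Comput. Math., 2020.
\bibitem[MZ22]{mz22} A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. arXiv:2007.12826.
\bibitem[O'D14]{od14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[OS19]{os19} S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? ICML, 2019.
\bibitem[OS20]{os20} S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization. arXiv:1902.04674.
\bibitem[P\'ol28]{pol28} G. P\'olya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenh\"angende Gebiete. Sitzungsber. Preuss. Akad. Wiss., 1928.
\bibitem[Tro12]{tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
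\bibitem[VSP+17]{vsp17} A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
\bibitem[WLCC23]{wlcc23} Y. Wu, F. Liu, G. Chrysos, V. Cevher. On the convergence of encoder-only shallow Transformers. arXiv:2311.01575.
\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

{\bf Roadmap.} Appendix~\ref{app:tools} lists standard tools. Appendix~\ref{app:perturb} proves Lemma~\ref{lem:perturb}, and Appendix~\ref{app:any} proves Theorems~\ref{thm:any} and~\ref{thm:warm}. Appendices~\ref{app:conc} and~\ref{app:fixed} prove Theorem~\ref{thm:fixed}. Appendix~\ref{app:lower} proves the lower bounds. Appendix~\ref{app:discussion} discusses what remains open.

\section{Tools From Previous Works}\label{app:tools}

\begin{fact}[P\'olya~\cite{pol28}]\label{fac:polya}
If $q$ is a monic polynomial of degree $k\ge1$ and $t>0$, then $\{g\in\R:|q(g)|\le t^k\}$ has Lebesgue measure at most $4t$.
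\end{fact}

\begin{fact}[Hypercontractivity, see~\cite{od14}]\label{fac:hyper}
Let $q\ge2$, let $w\sim\mathcal N(0,\sigma^2I)$, and let $a$ be uniform on $\{-1,+1\}^d$. Put
\begin{align*}
\psi_i(w):=\exp(w^\top x_i-\sigma^2\|x_i\|^2/2).
\end{align*}
For vectors $v_1,v_2,\dots$ in a Euclidean space,
\begin{align*}
\Big\|\sum_i\psi_i(w)v_i\Big\|_{L^q}^2\le\sum_{i,j}\exp((q-1)\sigma^2x_i^\top x_j)\langle v_i,v_j\rangle,\qquad
\Big\|\sum_\ell a_\ell v_\ell\Big\|_{L^q}^2\le q\sum_\ell\|v_\ell\|^2 .
\end{align*}
\end{fact}

The first bound is the $L^2\to L^q$ inequality for the Gaussian noise operator with parameter $(q-1)^{-1/2}$, which acts on these exponentials by rescaling $x_i$. The second is Khintchine's inequality. Both pass from scalars to vectors by Minkowski's inequality in $L^{q/2}$.

\begin{fact}[Matrix Bernstein~\cite{tro12}]\label{fac:bernstein}
Let $X_p$ be independent centered $k\times k$ matrices with $\|X_p\|\le\rho$. Suppose that $\|\sum_p\E X_pX_p^\top\|$ and $\|\sum_p\E X_p^\top X_p\|$ are at most $v$. Then $\Pr[\|\sum_pX_p\|\ge t]\le2k\exp(-\frac{t^2/2}{v+\rho t/3})$.
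\end{fact}

\begin{fact}\label{fac:smooth}
If $P$ is symmetric with spectrum in $[1/\kappa_0,1]$, then $\sum_{j\ge0}\|P(I-P)^j\|\le2+\log\kappa_0$.
\end{fact}
\begin{proof}
On $[0,1]$, the function $t(1-t)^j$ is at most $1/(j+1)$. We use this when $j+1<\kappa_0$. The function is nonincreasing for $t\ge1/(j+1)$, so each remaining term is at most $\kappa_0^{-1}(1-\kappa_0^{-1})^j$.
\end{proof}

\section{Kernel Perturbation at Every Temperature}\label{app:perturb}

We work in the setting of Theorem~\ref{thm:warm}. The even columns of $W(0)$ form a matrix $V_0=\bar V+\sigma\Xi\in\R^{d_1\times M}$, where $\Xi$ is standard Gaussian. Define the tube
\begin{align*}
\mathcal U:=\{V\in\mathbb C^{d_1\times M}:|\mathrm{Im}(v_p^\top x_i)|<1\text{ for all }p\in[M],\ i\in[n]\}.
\end{align*}

\subsection{One Complex Variable}

\begin{lemma}\label{lem:one}
Suppose that
\begin{itemize}
\item $h\in(0,1]$, $\Gamma\ge2$ and $\rho\in(0,1/8]$;
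\item $\varphi$ is holomorphic with $|\varphi|\le1$ near the strip $|\mathrm{Im}\,\theta|\le h$.
\end{itemize}
Call $\theta\in\R$ bad if $|\varphi(\theta)|\ge\exp(-\Gamma)$ and $\sup_{|\zeta|\le h\rho}|\varphi(\theta+\zeta)|>3|\varphi(\theta)|$, where $\zeta$ is complex. Then the bad points of $[0,2\pi]$ have measure at most $C\Gamma\rho\log(1/\rho)$.
\end{lemma}

\begin{proof}
Split $[0,2\pi]$ into $O(1/h)$ intervals of length at most $h/8$. Take an interval that contains a bad point $\theta_0$, and put $\phi(z):=\varphi(\theta_0+hz)$ on the unit disc. Let $z_1,\dots,z_q$ be the zeros of $\phi$ in $|z|\le1/2$, with multiplicity, and write
\begin{align*}
\phi(z)=\chi(z)\prod_{j=1}^q\frac{z-z_j}{1-\bar z_jz}.
\end{align*}
The maximum principle gives $|\chi|\le1$. From $\exp(-\Gamma)\le|\phi(0)|\le2^{-q}|\chi(0)|$ we get $q\le2\Gamma$ and $|\chi(0)|\ge\exp(-\Gamma)$.

The function $-\log|\chi|$ is nonnegative and harmonic on $|z|<1/2$, and is at most $\Gamma$ at $0$. By Harnack's inequality, its gradient is $O(\Gamma)$ on $|z|\le1/4$. Each $\log|1-\bar z_jz|$ has gradient at most $1$ there. So for $z\in[-1/8,1/8]$ with $\phi(z)\ne0$,
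\begin{align*}
\sup_{|\zeta|\le\rho}\log\frac{|\phi(z+\zeta)|}{|\phi(z)|}\le C\Gamma\rho+\sum_{j=1}^q\log\Big(1+\frac{\rho}{|z-\mathrm{Re}\,z_j|}\Big).
\end{align*}
The right side exceeds $1$ at bad points, and its integral over $[-1/8,1/8]$ is at most $C\Gamma\rho\log(1/\rho)$. By Markov's inequality, the bad points of our interval have measure at most $Ch\Gamma\rho\log(1/\rho)$. Now sum over the intervals.
\end{proof}

\subsection{Bounded Holomorphic Functions at a Gaussian Point}

\begin{lemma}\label{lem:tube}
Suppose that
\begin{itemize}
\item $f$ is holomorphic on $\mathcal U$, real at real points, and $|f|\le1$;
\item $\Gamma\ge2$, $\delta\in(0,0.1)$ and $t_0:=\sqrt{2\log(4Mn/\delta)}$;
\item $R_0:=c\,\delta\min\{1,\sigma\}/(t_0\Gamma\log(\Gamma/\delta))$ for a small absolute constant $c$.
\end{itemize}
Then with probability at least $1-\delta$, either $|f(V_0)|<\exp(-\Gamma)$, or
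\begin{align*}
|f(V_0+U)-f(V_0)|\le\tfrac12|f(V_0)|\quad\text{for all real }U\text{ with }\|U\|_F\le R_0 .
\end{align*}
\end{lemma}

\begin{proof}
Put $h:=1/(2t_0\max\{1,\sigma\})$ and $\rho:=64c\,\delta/(\Gamma\log(\Gamma/\delta))$, so that $R_0=\sigma h\rho/32$.

{\bf Step 1. A random circle.} Let $\Xi'$ be an independent copy of $\Xi$, and let
\begin{align*}
V(\theta):=\bar V+\sigma(\Xi\cos\theta+\Xi'\sin\theta),\qquad\varphi(\theta):=f(V(\theta)).
\end{align*}
Let $\mathcal E$ be the event that $\langle\Xi_p,x_i\rangle^2+\langle\Xi'_p,x_i\rangle^2\le t_0^2$ for all $p,i$. Then $\Pr[\mathcal E^c]\le Mn\exp(-t_0^2/2)=\delta/4$. On $\mathcal E$, for $|\mathrm{Im}\,\theta|\le h$, we have $|\mathrm{Im}(v_p(\theta)^\top x_i)|\le\sigma t_0\sinh h<1$. So Lemma~\ref{lem:one} applies to $\varphi$.

Rotating the pair $(\Xi,\Xi')$ by an angle $t$ preserves its law, preserves $\mathcal E$, and translates $\varphi$ by $t$. Averaging over $t\in[0,2\pi]$ gives
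\begin{align*}
\Pr[\mathcal E\text{ holds and }0\text{ is bad}]\le C\Gamma\rho\log(1/\rho)\le\delta/4,
\end{align*}
where the last step holds for small $c$.

Call $(\Xi,\Xi')$ tame if $\mathcal E$ holds and $|\varphi|\le3|f(V_0)|$ on the disc $|\theta|\le h\rho$. The probability that $|f(V_0)|\ge\exp(-\Gamma)$ and the pair is not tame is at most $\delta/2$. By Markov's inequality, outside a set of $\Xi$ of probability $\delta$, either $|f(V_0)|<\exp(-\Gamma)$ or $\Pr_{\Xi'}[\text{tame}]\ge1/2$. Fix a $\Xi$ of the second kind.

{\bf Step 2. From a random direction to all directions.} For $k\ge1$, let $\varphi_k(\Xi')$ be the coefficient of $\theta^k$ in the Taylor series of $\varphi$ at $0$. Cauchy's estimate gives
\begin{align}\label{eq:cauchy}
\Pr_{\Xi'}\big[|\varphi_k(\Xi')|\le3|f(V_0)|(h\rho)^{-k}\big]\ge1/2 .
\end{align}
Let $f_k$ be the homogeneous Taylor term of degree $k$ of $f$ at $V_0$. In $V(\theta)-V_0=\sigma\Xi(\cos\theta-1)+\sigma\Xi'\sin\theta$, each factor of $\Xi'$ carries at least one power of $\theta$. So $\varphi_k$ is a polynomial in $\Xi'$ of degree at most $k$, and its part of degree $k$ is $\sigma^kf_k(\Xi')$.

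Fix a real $U$ with $\|U\|_F=1$ and $f_k(U)\ne0$. Write $\Xi'=gU+\Xi'_\perp$ with $g\sim\mathcal N(0,1)$ independent of $\Xi'_\perp$. As a polynomial in $g$, $\varphi_k$ has degree $k$ and leading coefficient $\sigma^kf_k(U)$. Fact~\ref{fac:polya} with $t=1/4$ gives
\begin{align*}
\Pr_{\Xi'}\big[|\varphi_k(\Xi')|\le4^{-k}\sigma^k|f_k(U)|\big]\le1/\sqrt{2\pi}<1/2 .
\end{align*}
Comparing with Eq.~\eqref{eq:cauchy}, we obtain $|f_k(U)|\le3|f(V_0)|(4/(\sigma h\rho))^k$. This inequality does not involve $\Xi'$. It therefore holds for all $k$ and all real unit $U$, with no union bound.

{\bf Step 3. Summing the series.} Let $U$ be real with $\|U\|_F\le R_0<1$. The map $\zeta\mapsto f(V_0+\zeta U)$ is holomorphic near the closed unit disc. Hence
\begin{align*}
|f(V_0+U)-f(V_0)|\le\sum_{k\ge1}|f_k(U)|\le3|f(V_0)|\sum_{k\ge1}8^{-k}\le\tfrac12|f(V_0)| .
\end{align*}
\end{proof}

\subsection{Stability of the Least Eigenvalue}

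\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
{\bf Step 1. A bounded holomorphic kernel.} For $V\in\mathcal U$, let $s_{i,p}(V):=\exp(v_p^\top x_i)/\sum_{p'}\exp(v_{p'}^\top x_i)$. Each term in the denominator has argument in $(-1,1)$. So the denominator does not vanish, and $\sum_p|s_{i,p}|\le1/\cos1<2$. Define the $N\times N$ matrix
\begin{align*}
G(V)_{(i,\ell),(j,\ell')}:=\frac{x_i^\top x_j}{4N}\sum_{p=1}^Ma_{2p,\ell}\,a_{2p,\ell'}\,s_{i,p}(V)\,s_{j,p}(V).
\end{align*}
Its entries have modulus at most $1/N$, so $\|G\|\le1$ on $\mathcal U$. It is positive semidefinite at real points. By Eq.~\eqref{eq:jac} and the pairing, $H^*=2mN\,G(V_0)$.

{\bf Step 2. Two scalar functions.} Let $k:=\lceil\log(2N)\rceil$ and $\Gamma:=kN\log(2m^2N)$. Put
\begin{align*}
f^{(0)}:=\det G,\qquad f^{(1)}:=\tfrac1N\tr\big((\adj G)^k\big).
\end{align*}
The norm of $\adj G$ is a product of $N-1$ singular values of $G$. So both functions are bounded by $1$ on $\mathcal U$. If $\lambda\ge1/m$, then $G(V_0)\succeq I/(2m^2N)$, and both are at least $\exp(-\Gamma)$ at $V_0$.

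Apply Lemma~\ref{lem:tube} to each function with failure probability $\delta/2$. Since $t_0=O(\sqrt L)$, $\Gamma=O(NL^2)$ and $\log(2\Gamma/\delta)=O(L)$, we may take $R\le R_0$. For real $V$ with $\|V-V_0\|_F\le R$, we get $\det G(V)>0$. The identity $\tr G^{-k}=Nf^{(1)}/(f^{(0)})^k$ then gives
\begin{align*}
\lambda_{\min}(G(V))^{-k}\le\tr G(V)^{-k}\le\tfrac32\cdot2^k\tr G(V_0)^{-k}\le2N\cdot2^k\lambda_{\min}(G(V_0))^{-k}.
\end{align*}
As $(2N)^{1/k}\le3$, we conclude that $\lambda_{\min}(G(V))\ge\lambda_{\min}(G(V_0))/6=\lambda/(12mN)$.

{\bf Step 3. Back to the Jacobian.} Let $\|W-W(0)\|_F\le R\le0.01$, and let $V$ consist of the even columns of $W$. Then $S_{i,2p}(W)=\vartheta_is_{i,p}(V)$, where $\vartheta_i:=\sum_pS_{i,2p}(W)\ge\frac12\exp(-2R)\ge0.49$. Let $\Theta:=\mathrm{diag}(\vartheta_i)\otimes I_d$, and define $\wt J$ by Eq.~\eqref{eq:jac} without the term $F_i/m$. Keeping only the even neurons, we have
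\begin{align*}
\wt J\wt J^\top\succeq4Nm^2\,\Theta G(V)\Theta\succeq0.08\,m\lambda I .
\end{align*}
So $s_{\min}(\wt J)\ge0.28\sqrt{m\lambda}$. Finally, $\sum_rS_{i,r}^2\le1$ gives
\begin{align*}
\|(J(W)-\wt J)^\top e\|_F\le\sum_i|\langle F_i(W),e_i\rangle|\le\|F(W)\|\,\|e\| ,
\end{align*}
which proves the lemma.
\end{proof}

\section{Induction at Every Temperature}\label{app:any}

\begin{proof}[Proof of Theorems~\ref{thm:any} and~\ref{thm:warm}]
We work on the event of Lemma~\ref{lem:perturb}. Write $J_0:=J(W(0))$, so that $\eta=1/(2\|J_0\|^2)$. For large $C$, Eq.~\eqref{eq:width_any} gives $9\sqrt{n/(m\lambda)}\le R$. Since $R\le0.01/N$, this implies
\begin{align}\label{eq:large}
\|J_0\|\ge\sqrt{m\lambda}\ge900N\sqrt n .
\end{align}
In particular $\lambda\ge1/m$.

{\bf Smoothness.} Let $W$ lie in the ball $\|W-W(0)\|_F\le R$. For a direction $U$ with columns $u_r$, put $\mu_r:=u_r^\top x_i$ and $\bar\mu:=\sum_rS_{i,r}\mu_r$. Then
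\begin{align*}
|\nabla^2F_{i,\ell}(W)[U,U]|=m\Big|\sum_rS_{i,r}\,(a_{r,\ell}-F_{i,\ell}/m)(\mu_r-\bar\mu)^2\Big|\le2m\max_rS_{i,r}(W)\,\|x_i\|^2\|U\|_F^2 .
\end{align*}
We have $S_{i,r}(W)\le\exp(0.02)S_{i,r}(W(0))$, and row $(i,\ell)$ of $J_0$ has norm $m\|x_i\|(\sum_rS_{i,r}(W(0))^2)^{1/2}$. So $\|\nabla^2F_{i,\ell}\|$ is at most $3$ times the norm of that row. Hence $J$ is Lipschitz on the ball with constant $3\|J_0\|_F\le3\sqrt N\|J_0\|$. It follows that $\|J\|\le1.1\|J_0\|$ on the ball.

{\bf Induction.} We claim that
\begin{align}\label{eq:invariant}
\|W(\tau)-W(0)\|_F\le8(\|e_0\|-\|e_\tau\|)/\sqrt{m\lambda}.
\end{align}
This is clear for $\tau=0$. Assume it at time $\tau$, and let $g:=J(W(\tau))^\top e_\tau$. Then $\|e_\tau\|\le\sqrt n$ and $\|F(\tau)\|\le2\sqrt n$, and $W(\tau)$ lies in the ball. Lemma~\ref{lem:perturb} and Eq.~\eqref{eq:large} give
\begin{align}\label{eq:pl}
\|g\|_F\ge\tfrac14\sqrt{m\lambda}\,\|e_\tau\| .
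\end{align}
The step has length $\eta\|g\|_F\le\sqrt{n/(m\lambda)}$, so it stays in the ball. Therefore
\begin{align*}
\|e_{\tau+1}\|^2
&\le\|e_\tau\|^2-2\eta\|g\|_F^2+\big(3\sqrt N\|J_0\|\|e_\tau\|+1.21\|J_0\|^2\big)\eta^2\|g\|_F^2\\
&\le\|e_\tau\|^2-\eta\|g\|_F^2,
\end{align*}
where the first step is Taylor's theorem, and the second uses Eq.~\eqref{eq:large} and the choice of $\eta$.

By Eq.~\eqref{eq:pl}, $\|e_{\tau+1}\|^2\le(1-\frac1{32\kappa})\|e_\tau\|^2$. If $e_\tau=0$ the weights do not move. Otherwise
\begin{align*}
\|e_\tau\|-\|e_{\tau+1}\|\ge\frac{\eta\|g\|_F^2}{2\|e_\tau\|}\ge\frac{\sqrt{m\lambda}}8\,\eta\|g\|_F .
\end{align*}
In both cases Eq.~\eqref{eq:invariant} holds at time $\tau+1$.
\end{proof}

\section{Basic Concentration at Fixed Temperature}\label{app:conc}

In this appendix and the next, $\sigma,\gamma,A$ are fixed and $m$ is large in terms of them. Let $\lambda_0:=\lambda_{\min}(K)$ and $\kappa_0:=\|K\|/\lambda_0$. Except in the proof of Theorem~\ref{thm:fixed} itself, we assume
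\begin{align}\label{eq:standing}
\lambda_0\ge m^{-A},\qquad N\le m^{1-\gamma}.
\end{align}
Put $\Lambda:=m^{\gamma/40}$ and $\beta:=\sqrt N/m$. Then $\sqrt m\beta\le\Lambda^{-20}$ and $\sqrt N\beta\le\Lambda^{-40}$. Also $\|K\|\le n\exp(\sigma^2)$, so $\kappa_0\le m^{O(1)}$. ``With high probability'' means that the failure probability decays faster than every power of $m$. All estimates are uniform over data satisfying Eq.~\eqref{eq:standing}.

\subsection{Norms and Moments}

For a tuple $\xi=(\xi_1,\dots,\xi_n)$ of vectors or scalars, define
\begin{align*}
Q_s(\xi):=\sum_{i,j}x_i^\top x_j\exp(s\,x_i^\top x_j)\langle\xi_i,\xi_j\rangle=\sum_{k\ge0}\frac{s^k}{k!}\Big\|\sum_ix_i^{\otimes(k+1)}\otimes\xi_i\Big\|_F^2 .
\end{align*}
This is nondecreasing in $s\ge0$. Let $\|\xi\|_K^2:=Q_{\sigma^2}(\xi)$, with inner product $\langle\cdot,\cdot\rangle_K$. For $e\in\R^N$ we have $\|e\|_K^2=e^\top Ke$. With $\psi_i$ as in Fact~\ref{fac:hyper}, let $D_w\xi:=(\psi_i(w)\xi_i)_i$ for any tuple $\xi$.

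\begin{definition}
For $\xi=(u,b)\in(\R^d)^n\times\R^n$, write $a_r^\top u:=(\langle a_r,u_i\rangle)_i$ and define
\begin{align*}
g_r(w,\xi)&:=\sum_i\psi_i(w)(\langle a_r,u_i\rangle-b_i)\,x_i,\\
|\xi|_r^2&:=Q_{\sigma^2+1}(D_{w_r(0)}\xi)+Q_{\sigma^2+1}(D_{w_r(0)}a_r^\top u).
\end{align*}
\end{definition}

The seminorm $|\cdot|_r$ is the same for the two neurons of a pair. It controls all the contributions of neuron $r$ near its initial position.

\begin{lemma}\label{lem:taylor}
On the ball $\|w-w_r(0)\|\le1$, each of the maps
\begin{align*}
w\mapsto g_r(w,\xi),\qquad w\mapsto D_w\xi,\qquad w\mapsto D_wa_r^\top u
\end{align*}
is bounded by $4|\xi|_r$ and is $4|\xi|_r$-Lipschitz. The last two are measured in $\|\cdot\|_K$.
\end{lemma}
\begin{proof}
Each map has the form $\Phi(w)=\sum_i\psi_i(w)v_i$ with $v_i$ in a Euclidean space. At $w=w_r(0)$,
\begin{align*}
\sum_{k\ge0}\frac{\|\nabla^k\Phi(w)\|_F^2}{k!}=\sum_{i,j}\psi_i(w)\psi_j(w)\exp(x_i^\top x_j)\langle v_i,v_j\rangle .
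\end{align*}
In the three cases this equals $Q_1(D_wa_r^\top u-D_wb)$, $Q_{\sigma^2+1}(D_w\xi)$ and $Q_{\sigma^2+1}(D_wa_r^\top u)$. Each is at most $2|\xi|_r^2$. Now apply Cauchy--Schwarz to the Taylor series of $\Phi$ and $\nabla\Phi$, using $\sum_k(k+1)/k!<6$.
\end{proof}

\begin{lemma}\label{lem:moment}
For each fixed $q\ge2$ and every deterministic $\xi$, we have $(\E|\xi|_r^q)^{1/q}\le m^{o(1)}\|\xi\|_K$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fac:hyper} first in $w_r(0)$ and then in $a_r$. This gives $(\E|\xi|_r^q)^{2/q}\le(1+q)Q_s(\xi)$ with $s:=q\sigma^2+1$. Fix $\theta\in(0,1)$ and let $s':=\sigma^2(s/\sigma^2)^{1/\theta}$. H\"older's inequality on the power series gives $Q_s\le Q_{\sigma^2}^{1-\theta}Q_{s'}^\theta$. By Eq.~\eqref{eq:standing},
\begin{align*}
Q_{s'}(\xi)\le n\exp(s')\sum_i\|\xi_i\|^2\le\exp(s')\,m^{A+1}\|\xi\|_K^2 .
\end{align*}
So $Q_s(\xi)\le\exp(\theta s')m^{\theta(A+1)}\|\xi\|_K^2$. Here $s'$ does not depend on $m$, and $\theta$ is arbitrary.
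\end{proof}

\begin{lemma}\label{lem:conc}
With high probability, the following hold for all $\xi$, $u$ and $r$.
\begin{itemize}
\item Part 1. $|\xi|_r\le\Lambda\sqrt N\|\xi\|_K$.
\item Part 2. $\frac1m\sum_r|\xi|_r^2\le\Lambda^2\|\xi\|_K^2$.
\item Part 3. $\big|\frac1m\sum_r\|g_r(w_r(0),(u,0))\|^2-\|u\|_K^2\big|\le\Lambda^{-4}\|u\|_K^2$.
\item Part 4. $\|\frac1m\sum_rD_{w_r(0)}\xi-\xi\|_K\le\Lambda^{-4}\|\xi\|_K$.
\end{itemize}
\end{lemma}
\begin{proof}
For $r=2p$, consider three bilinear forms: the polarization of $|\xi|_r^2$, the polarization of $\|g_r(w_r(0),(u,0))\|^2$, and $\langle\xi',D_{w_r(0)}\xi\rangle_K$. Each is unchanged if we take $r=2p-1$. Let $X_p$ be the matrix of one of them in a $K$-orthonormal basis. The $X_p$ are i.i.d.\ and have dimension at most $2N$.

By Lemmas~\ref{lem:taylor} and~\ref{lem:moment}, $\|v^\top X_pv'\|_{L^q}\le m^{o(1)}$ for all unit $v,v'$ and each fixed $q$. Markov's inequality on the entries gives $\max_p\|X_p\|\le N\Lambda$ with high probability. For the first form, this implies Part 1. Summing second moments over a basis gives $\|\E X_pX_p^\top\|\le N\Lambda$ and $\|\E X_p^\top X_p\|\le N\Lambda$.

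Replace $X_p$ by $0$ when $\|X_p\|>N\Lambda$. By Cauchy--Schwarz, this changes its mean by less than any power of $m$. Apply Fact~\ref{fac:bernstein} to the centered truncated matrices with $t=M\Lambda^{-4}/2$. The failure probability is at most $4N\exp(-c\Lambda^{31})$. So $\|\frac1M\sum_pX_p-\E X_1\|\le\Lambda^{-4}$ with high probability.

For the first form $\|\E X_1\|\le m^{o(1)}$. For the other two $\E X_1=I$, because $\E a_ra_r^\top=I$, $\E\psi_i\psi_j=\exp(\sigma^2x_i^\top x_j)$ and $\E\psi_i=1$. Parts 2--4 follow.
\end{proof}

\subsection{Kernel Perturbation}

Let $I_0:=[m]$, and let $I_p:=[m]\setminus\{2p-1,2p\}$ for $p\in[M]$. Network $p$ is
\begin{align*}
F_i^p(W):=m\cdot\frac{\sum_{r\in I_p}a_r\psi_i(w_r)}{\sum_{r\in I_p}\psi_i(w_r)},
\end{align*}
with Jacobian $J^p$. Network $0$ is the original one, and we drop the superscript $0$. Define
\begin{align*}
\mathsf D^p(W):=\frac1m\sum_{r\in I_p}D_{w_r},\qquad\mathsf B^p(W)u:=\frac1m\sum_{r\in I_p}D_{w_r}a_r^\top u,\qquad\mathsf T^p(W)e:=(\mathsf D^{-1}e,\ \mathsf D^{-1}\mathsf B\mathsf D^{-1}e),
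\end{align*}
where in the last formula $\mathsf D=\mathsf D^p(W)$ and $\mathsf B=\mathsf B^p(W)$. The operator $\mathsf D$ is diagonal with positive entries, so it is invertible. In this notation, Eq.~\eqref{eq:jac} and its analogue for network $p$ read
\begin{align}\label{eq:factor}
(J^p(W)^\top e)_r=g_r(w_r,\mathsf T^p(W)e)\quad\text{for }r\in I_p .
\end{align}
The left side is $0$ for $r\notin I_p$. Finally, let
\begin{align*}
\mathcal W:=\{W:\max_r\|w_r-w_r(0)\|\le\Lambda^{-5}\},\qquad\dist_p(W,W')^2:=\frac1m\sum_{r\in I_p}\|w_r-w_r'\|^2 .
\end{align*}

\begin{lemma}\label{lem:relative}
Suppose that
\begin{itemize}
\item the event of Lemma~\ref{lem:conc} holds, $0\le p\le M$, and $e,h\in\R^N$;
\item $W,W',\wt W,\wt W'\in\mathcal W$;
\item in Parts 3 and 4, $\dist_p(W,W')\le\beta$ and $\dist_p(\wt W,\wt W')\le\beta$.
\end{itemize}
Then we have
\begin{itemize}
\item Part 1. $\|\mathsf T^p(W)e-(e,0)\|_K\le C\Lambda^{-4}\|e\|_K$.
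\item Part 2. $|\frac1mh^\top J^p(\wt W)J^p(W)^\top e-h^\top Ke|\le\Lambda^{-1}\|h\|_K\|e\|_K$.
\item Part 3. $\|\mathsf T(W)e-\mathsf T^p(W')e\|_K\le C\Lambda\beta\|e\|_K$.
\item Part 4. With $\nu:=\max\{\|e\|_K,\max_r|\mathsf T(W)e|_r\}$,
\begin{align*}
\tfrac1m\big|h^\top\big(J(\wt W)J(W)^\top-J^p(\wt W')J^p(W')^\top\big)e\big|\le C\Lambda^3\beta\nu\|h\|_K .
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
Operator norms in this proof are taken with respect to $\|\cdot\|_K$.

{\bf Proof of Parts 1 and 3.} By Lemma~\ref{lem:taylor}, Cauchy--Schwarz and Part 2 of Lemma~\ref{lem:conc}, the maps $\mathsf D^p$ and $\mathsf B^p$ are $4\Lambda$-Lipschitz on $\mathcal W$ for $\dist_p$. By Part 1 of Lemma~\ref{lem:conc}, removing a pair changes either operator by at most $8\Lambda\beta$. At $W(0)$ we have $\mathsf B^p=0$ by the pairing, and $\|\mathsf D-I\|\le\Lambda^{-4}$ by Part 4 of Lemma~\ref{lem:conc}. Hence $\|\mathsf D^p-I\|+\|\mathsf B^p\|\le C\Lambda^{-4}$ on $\mathcal W$, and
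\begin{align*}
\|\mathsf D(W)-\mathsf D^p(W')\|+\|\mathsf B(W)-\mathsf B^p(W')\|\le C\Lambda\beta .
\end{align*}
Both parts follow, since $(\mathsf D,\mathsf B)\mapsto(\mathsf D^{-1},\mathsf D^{-1}\mathsf B\mathsf D^{-1})$ is $C$-Lipschitz near $(I,0)$.

{\bf Proof of Part 2.} Lemma~\ref{lem:taylor} gives
\begin{align*}
\|g_r(w_r,\mathsf T^p(W)e)-g_r(w_r(0),(e,0))\|\le4|\mathsf T^p(W)e-(e,0)|_r+4\Lambda^{-5}|(e,0)|_r .
\end{align*}
By Part 1 above and Part 2 of Lemma~\ref{lem:conc}, the root mean square of the right side over $r$ is at most $C\Lambda^{-3}\|e\|_K$. The removed pair adds at most $C\Lambda\sqrt{N/m}\|e\|_K$ to the root mean square error. So $J^p(W)^\top e$ is within $C\Lambda^{-3}\|e\|_K$ of $(g_r(w_r(0),(e,0)))_r$ in root mean square. The same holds for $\wt W$ and $h$. Now polarize Part 3 of Lemma~\ref{lem:conc}.

{\bf Proof of Part 4.} Let $\|h\|_K=1$, $\zeta:=\mathsf T(\wt W)h$ and $\xi:=\mathsf T(W)e$. By Eq.~\eqref{eq:factor}, the first term equals $\frac1m\sum_r\langle g_r(\wt w_r,\zeta),g_r(w_r,\xi)\rangle$. We turn it into the second term in three moves.

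First, drop the neurons outside $I_p$. This costs at most $\frac{32}m\nu\max_r|\zeta|_r\le C\Lambda\beta\nu$.

Second, replace $\wt w_r,w_r$ by $\wt w_r',w_r'$. By Lemma~\ref{lem:taylor} and Cauchy--Schwarz, this costs at most
\begin{align*}
\frac{16\nu}m\sum_{r\in I_p}\big(\|\wt w_r-\wt w_r'\|+\|w_r-w_r'\|\big)|\zeta|_r\le C\Lambda\beta\nu .
\end{align*}

Third, replace $\zeta,\xi$ by $\mathsf T^p(\wt W')h,\mathsf T^p(W')e$. The sum is a bilinear form in $(\zeta,\xi)$ of norm at most $16\Lambda^2$. By Part 3, this costs at most $C\Lambda^3\beta\|e\|_K$.
\end{proof}

\section{Induction at Fixed Temperature}\label{app:fixed}

\subsection{Main Result}

We first state a version of Theorem~\ref{thm:fixed} for the limiting kernel.

\begin{theorem}\label{thm:limit}
Assume Eq.~\eqref{eq:standing}. With high probability, $0.9K\preceq H^*\preceq1.1K$. If also $\|K^{-1/2}Y\|\le2m^{1-\gamma}$, then with high probability GD with $\eta=1/(m\|K\|)$ satisfies $\|e_\tau\|^2\le n(1-\frac1{2\kappa_0})^\tau$ for all $\tau\ge0$.
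\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Eq.~\eqref{eq:width_fixed} implies Eq.~\eqref{eq:width_labels}, so we treat the latter. We may assume $N\le m^{1-\gamma}$, since otherwise the hypothesis fails.

{\bf Case 1: $\lambda_0<m^{-2A-1}$.} Let $u$ be a unit vector with $u^\top Ku=\lambda_0$. Put $Z_i:=\frac1m\sum_r\psi_i(w_r(0))$ and $e:=(Z_iu_i)_i$. Then $e^\top H^*e=\frac1m\sum_r\|g_r(w_r(0),(u,0))\|^2$, which has mean $\lambda_0$.

For $t\ge0$ we have $\E\exp(-t\psi_i)\le\exp(-t+t^2\exp(\sigma^2)/2)$. By the Chernoff bound, all $Z_i\ge1/2$ with high probability, and then $\lambda\le4e^\top H^*e$. By Markov's inequality, $4e^\top H^*e\ge m^{-A}$ has probability at most $4m^{-A-1}$. So Eq.~\eqref{eq:width_labels} fails with probability at least $1-m^{-A}$, and then there is nothing to prove.

{\bf Case 2: $\lambda_0\ge m^{-2A-1}$.} Apply Theorem~\ref{thm:limit} with $2A+1$ in place of $A$. If $\|K^{-1/2}Y\|>2m^{1-\gamma}$, then $H^*\preceq1.1K$ shows that Eq.~\eqref{eq:width_labels} fails. Otherwise GD converges at the stated rate, because $\kappa_0\le2\kappa$. The bound on $\kappa$ follows from $\|H^*\|\le1.1n\exp(\sigma^2)$.
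\end{proof}

The first claim of Theorem~\ref{thm:limit} is Part 2 of Lemma~\ref{lem:relative} at $W(0)$. For the second, assume $\|K^{-1/2}Y\|\le2m^{1-\gamma}=2m\Lambda^{-40}$. Run GD on every network $p$, from $W(0)$ and with the same deterministic $\eta$. Let $W^p(\tau)$ and $e_\tau^p$ be the weights and residuals. All runs start with $e_0^p=-Y$. Put
\begin{gather*}
z_\tau^p:=K^{1/2}e_\tau^p,\qquad\xi_\tau^p:=\mathsf T^p(W^p(\tau))e_\tau^p,\\
\varepsilon_\tau:=\max_p\|z_\tau-z_\tau^p\|,\qquad\nu_\tau:=\max\{\|z_\tau\|,\max_r|\xi_\tau|_r\}.
\end{gather*}

For $p\ge1$, the vector $\xi_\tau^p$ is independent of $(w_{2p}(0),a_{2p})$. Let $\tau_0:=m\kappa_0\le m^{O(1)}$. Apply Lemma~\ref{lem:moment} conditionally on the other pairs, then Markov's inequality and a union bound. With high probability,
\begin{align}\label{eq:loo}
|\xi_\tau^p|_{2p}\le\Lambda\|\xi_\tau^p\|_K\quad\text{for all }p\in[M]\text{ and }\tau\le\tau_0 .
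\end{align}
The rest of the argument is deterministic.

\begin{lemma}[Induction]\label{lem:induction}
Assume the event of Lemma~\ref{lem:conc} and Eq.~\eqref{eq:loo}. Then for every $\tau\ge0$ we have
\begin{itemize}
\item {\bf Weights Property.} $W^p(s)\in\mathcal W$ and $\dist_p(W(s),W^p(s))\le\beta$ for all $s\le\tau$ and $0\le p\le M$.
\item {\bf Residual Property.} $\eta\sum_{s\le\tau}\varepsilon_s\le\Lambda^{-2}\beta$, and $\|e_s\|^2\le n(1-\frac1{2\kappa_0})^s$ for all $s\le\tau$.
\item {\bf Gradient Property.} $\eta\sum_{s\le\tau}\nu_s\le\Lambda^{-6}$.
\end{itemize}
\end{lemma}

The Residual Property completes the proof of Theorem~\ref{thm:limit}. All three properties are vacuous for $\tau=-1$. In the next three subsections we assume them at time $\tau-1$ and prove them, in order, at time $\tau$.

\subsection{Induction Part 1. For Weights}

By Eq.~\eqref{eq:factor} and Lemma~\ref{lem:taylor},
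\begin{align*}
\|w_r(\tau)-w_r(0)\|\le4\eta\sum_{s<\tau}\nu_s\le4\Lambda^{-6}.
\end{align*}
Whenever the Weights Property holds at time $s$, Parts 1 and 3 of Lemma~\ref{lem:relative} give
\begin{align}\label{eq:xi}
\|\xi_s-\xi_s^p\|_K\le C\varepsilon_s+C\Lambda\beta\|z_s\| .
\end{align}
For $s<\tau$ and $r\in I_p$, Lemma~\ref{lem:taylor} shows that the gradients of neuron $r$ in runs $0$ and $p$ differ by at most $4\nu_s\|w_r(s)-w_r^p(s)\|+4|\xi_s-\xi_s^p|_r$. Taking root mean squares, we get
\begin{align*}
\dist_p(W(\tau),W^p(\tau))\le C\eta\sum_{s<\tau}(\Lambda\varepsilon_s+\Lambda^2\beta\nu_s)\le C(\Lambda^{-1}+\Lambda^{-4})\beta\le\beta,
\end{align*}
where the first step uses Eq.~\eqref{eq:xi} and Part 2 of Lemma~\ref{lem:conc}, and the second uses the induction hypothesis.

Thus $\|w_r^p(\tau)-w_r(\tau)\|\le\sqrt m\beta\le\Lambda^{-20}$ for $r\in I_p$. The removed neurons do not move in run $p$. So $W^p(\tau)\in\mathcal W$ for all $p$. \qed

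\subsection{Induction Part 2. For Residual}

For $s<\tau$, let $\bar J_s^p$ be the average of $J^p$ over the segment from $W^p(s)$ to $W^p(s+1)$. Then $e_{s+1}^p=e_s^p-\eta\bar J_s^pJ^p(W^p(s))^\top e_s^p$. With $P:=\eta mK=K/\|K\|$, this becomes
\begin{align}\label{eq:rec}
z_{s+1}^p=(I-P)z_s^p-PE_s^pz_s^p,\qquad E_s^p:=\tfrac1mK^{-1/2}\bar J_s^pJ^p(W^p(s))^\top K^{-1/2}-I .
\end{align}
By convexity, the segments lie in $\mathcal W$, and corresponding points of runs $0$ and $p$ have $\dist_p\le\beta$. Parts 2 and 4 of Lemma~\ref{lem:relative} give
\begin{align*}
\|E_s^p\|\le\Lambda^{-1},\qquad\|(E_s-E_s^p)z_s\|\le C\Lambda^3\beta\nu_s .
\end{align*}
Let $k_j:=\|P(I-P)^j\|$. By Fact~\ref{fac:smooth}, $L_0:=\sum_jk_j=O(\log m)$.

{\bf Comparing the runs.} Subtract Eq.~\eqref{eq:rec} for runs $0$ and $p$, unroll the recursion, and maximize over $p$. For $t\le\tau$,
\begin{align*}
\varepsilon_t\le\sum_{s<t}k_{t-1-s}\big(\Lambda^{-1}\varepsilon_s+C\Lambda^3\beta\nu_s\big).
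\end{align*}
Summing over $t$ and using the induction hypothesis gives $\eta\sum_{t\le\tau}\varepsilon_t\le CL_0\Lambda^{-3}\beta\le\Lambda^{-2}\beta$.

{\bf Decrease of the loss.} For $s<\tau$ we have $e_{s+1}=e_s-\eta mK^{1/2}(I+E_s)z_s$. Since $\eta m\|K\|=1$,
\begin{align*}
\|e_{s+1}\|^2&\le\|e_s\|^2-\eta m\big(2(1-\Lambda^{-1})-(1+\Lambda^{-1})^2\big)\|z_s\|^2\\
&\le\|e_s\|^2-\tfrac12\eta m\|z_s\|^2\le\big(1-\tfrac1{2\kappa_0}\big)\|e_s\|^2 .
\end{align*}
This proves the Residual Property. \qed

\subsection{Induction Part 3. For Gradient}

Since $z_0=-PK^{-1/2}Y/(\eta m)$, Eq.~\eqref{eq:rec} gives, for $t\le\tau$,
\begin{align*}
\eta\|z_t\|\le2\Lambda^{-40}k_t+\Lambda^{-1}\eta\sum_{s<t}k_{t-1-s}\|z_s\| .
\end{align*}
Summing over $t$ and using $L_0\le\Lambda/2$, we obtain
\begin{align}\label{eq:zsum}
\eta\sum_{t\le\tau}\|z_t\|\le4L_0\Lambda^{-40}.
\end{align}

{\bf Early times.} Let $t\le\min\{\tau,\tau_0\}$, and let $r$ belong to pair $p$. Then
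\begin{align*}
|\xi_t|_r&\le\Lambda\|\xi_t^p\|_K+\Lambda\sqrt N\|\xi_t-\xi_t^p\|_K\\
&\le\Lambda\|\xi_t\|_K+2\Lambda\sqrt N\|\xi_t-\xi_t^p\|_K\\
&\le C\Lambda\|z_t\|+C\Lambda\sqrt N\varepsilon_t .
\end{align*}
The first step uses Eq.~\eqref{eq:loo} and Part 1 of Lemma~\ref{lem:conc}. The second is the triangle inequality. The last uses Part 1 of Lemma~\ref{lem:relative}, Eq.~\eqref{eq:xi} and $\Lambda\sqrt N\beta\le1$. By Eq.~\eqref{eq:zsum} and the Residual Property, these times contribute at most
\begin{align*}
CL_0\Lambda^{-39}+C\Lambda^{-1}\sqrt N\beta\le\tfrac12\Lambda^{-6}
\end{align*}
to $\eta\sum_t\nu_t$.

{\bf Late times.} For $\tau_0<t\le\tau$, Part 1 of Lemma~\ref{lem:conc} and the decrease of the loss give
\begin{align*}
\nu_t\le C\Lambda\sqrt N\|z_t\|\le C\Lambda\sqrt{Nn\|K\|}\exp(-t/(4\kappa_0)).
\end{align*}
Since $\eta\le m^A$ and $\tau_0=m\kappa_0$, these times contribute at most $m^{O(1)}\exp(-m/4)\le\frac12\Lambda^{-6}$. This proves the Gradient Property, and hence Lemma~\ref{lem:induction}. \qed

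\section{Lower Bounds}\label{app:lower}

\subsection{Dependence on the Eigenvalue}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta:=1/(4m\log m)$. Take $(x_1,y_1)=(1,1)$ and $(x_2,y_2)=(1-\Delta,-1)$.

{\bf No weights fit.} Fix any weights and signs. Let $S_r(x)$ be the softmax weights at $x\in[1/2,1]$, and let $f(x):=\sum_ra_rS_r(x)$. The difference $w_rx-\log S_r(x)$ does not depend on $r$, and $\sum_rS_r(a_r-f)=0$. So
\begin{align*}
|xf'(x)|=\Big|\sum_rS_r(a_r-f)\,w_rx\Big|=\Big|\sum_rS_r(a_r-f)\log S_r\Big|\le2\sum_rS_r\log\frac1{S_r}\le2\log m .
\end{align*}
Hence $|F_1-F_2|\le4m\Delta\log m=1$. It follows that $(F_1-1)^2+(F_2+1)^2\ge\frac12(2-F_1+F_2)^2\ge\frac12$.

{\bf A bound on $\lambda$.} We now take $W=W(0)$. In both parts, $\max_r|w_r|\le m$ with probability $1-o(1)$, and we assume this. Column $r$ of $J$ is
\begin{align*}
a_rmS_{1,r}\begin{pmatrix}1\\ \vartheta\exp(-\Delta w_r)\end{pmatrix},\qquad\vartheta:=\frac{(1-\Delta)\sum_{r'}\exp(w_{r'})}{\sum_{r'}\exp((1-\Delta)w_{r'})},
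\end{align*}
and $\vartheta\exp(-\Delta w_r)\in[1/2,2]$ for large $m$.

Suppose that $[u,u+1]$ and $[u+2,u+3]$ each contain at least $j$ of the weights. Put $\mu:=m\exp(u)/\sum_r\exp(w_r)$. One neuron from each interval gives a $2\times2$ block of $J$. Its norm is at most $C\mu$, and its determinant has absolute value at least $c\mu^2\Delta$. So its least singular value is at least $c\mu\Delta$. Adding $j$ disjoint blocks gives
\begin{align}\label{eq:blocks}
m\lambda\ge c\,j\mu^2\Delta^2 .
\end{align}

{\bf Proof of Part 1.} Take $u=0$. By the law of large numbers, $j\ge c_\sigma m$ and $\mu\ge c_\sigma$ with probability $1-o(1)$. Eq.~\eqref{eq:blocks} gives $\lambda\ge c_\sigma'/(m\log m)^2$.

{\bf Proof of Part 2.} Take $u=2\log m-\log\log m$. Since $\sigma^2=2\log m$, the density of $\mathcal N(0,\sigma^2)$ is at least $c\sqrt{\log m}/m$ on $[u,u+3]$. So $j\ge1$ with probability $1-o(1)$. Also $\E\sum_r\exp(w_r)=m^2$. By Markov's inequality, this sum is at most $m^2\log m$ with probability $1-o(1)$, and then $\mu\ge m/\log^2m$. Eq.~\eqref{eq:blocks} gives $m\lambda\ge c/\log^6m$.
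\end{proof}

\subsection{The Additive Term}

In Theorem~\ref{thm:limit}, which is stated through the limiting kernel, the requirement that $m$ exceed $nd$ is also nearly necessary.

\begin{claim}\label{cla:nd}
Fix $\sigma>0$ and $\gamma\in(0,1)$. For large $n$ there are unit inputs in dimension $d_1=\lceil n^\gamma\rceil$ with $\lambda_{\min}(K)\ge c(\sigma,\gamma)>0$. If $m<nd/d_1$, the labels that the network can interpolate on these inputs have measure zero.
\end{claim}
\begin{proof}
By Hoeffding's inequality, there are normalized sign vectors with $|x_i^\top x_j|\le n^{-\gamma/3}$ for $i\ne j$. Let $k:=\lceil6/\gamma\rceil$. The matrix $[(x_i^\top x_j)^{k+1}]_{i,j}$ has unit diagonal, and its other entries have absolute value at most $n^{-2}$. All terms in the power series of $K$ are positive semidefinite, so $\lambda_{\min}(K)\ge\sigma^{2k}/(2\,k!)$. For each of the finitely many sign patterns, $F$ is a smooth map from $\R^{md_1}$ to $\R^{nd}$. Its image is a null set when $md_1<nd$.
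\end{proof}

\section{Discussion}\label{app:discussion}

\subsection{The Remaining Factors}
Theorem~\ref{thm:lower} uses two samples, so it says nothing about the factor $\sqrt n$ in Theorem~\ref{thm:fixed} or the factor $n^3d^2\delta^{-2}$ in Theorem~\ref{thm:any}. Theorem~\ref{thm:any} pays more in $n$ and $\delta$ than~\cite{clss24} does, and at fixed $\sigma$ one should use Theorem~\ref{thm:fixed}. That theorem covers failure probabilities that are inverse polynomial in $m$. Claim~\ref{cla:nd} concerns $\lambda_{\min}(K)$. We do not know whether the term $nd$ is needed once $\lambda_{\min}(H^*)$ is assumed to be large.

\subsection{Intermediate Temperatures}
We identified the optimal exponent for fixed $\sigma$ and for $\sigma=\sqrt{2\log m}$, and showed that no $\sigma\ge1$ needs a larger exponent than the latter. For $\sigma=t\sqrt{2\log m}$ with $0<t<1$, Theorem~\ref{thm:any} applies but may not be tight. The exact exponent as a function of $t$ remains open.

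\end{document}
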